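\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Estimation of low-rank quadratic variation from asynchronous trades:\\ minimax rates beyond $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the quadratic variation (QV) of a $d$-dimensional continuous It\^o martingale can be estimated when it has rank $r$ and each coordinate is observed at its own Poisson times of intensity $n$. With synchronous data, no estimator has a worst-case mean squared error per entry of smaller order than $1/n$, even at bounded rank. We prove that with asynchronous data the minimax error is $r/(n\min\{n,d\})$, up to a power of $\log\min\{n,d\}$. For bounded $r$ and $d\geq n$, the whole matrix is therefore estimable at nearly rate $n$ instead of $\sqrt n$. The estimator is explicit and unbiased, and it adapts to the rank. It permits arbitrary leverage and needs no smoothness, incoherence or eigenvalue gap. The same rate is minimax if only the spot variance has rank $r$ and the loadings move like a diffusion, in which case QV may have full rank. We also find the minimax rates under near low rank and rough loadings and, for fixed rank, those for the spot variance. The proofs reduce estimation of QV to prediction of prices between trades.
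\end{abstract}

\section{Introduction}

Hedging, portfolio choice and risk measurement all depend on how asset prices move together. For a $d$-dimensional price process $Y$ with spot variance $c_t$, this comovement is summarized by the quadratic variation (QV) $\Sigma=\int_0^1c_t\dd t$. From $n$ synchronous returns, realized variance (RV) estimates each entry of $\Sigma$ with a mean squared error of order $1/n$ \cite{BNS}. Its squared Frobenius error is thus of order $d^2/n$, which is large when there are many assets.

Christensen, Nielsen and Podolskij \cite{CNP} proposed to reduce this error by exploiting low rank. One of their motivations is a complete market, where many derivatives are spanned by a few sources of risk. Borrowing nuclear norm regularization from matrix completion \cite{KLT}, they show that their penalized realized variance (PRV) has, with high probability, a squared error at most of order
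\begin{equation}\label{eq:cnp}
\nu_{c,2}\,\nu_{c,\infty}\rank(\Sigma)\,\frac{\log d}{n},
\end{equation}
where $\nu_{c,2}$ and $\nu_{c,\infty}$ bound the trace and the spectral norm of $c_t$. If $\nu_{c,2}=O(d)$ and $\nu_{c,\infty}=O(1)$, this is the familiar low-rank rate $rd/n$ with $r=\rank(\Sigma)$, up to the logarithm. However, if every asset has a variance of order one, then $\nu_{c,\infty}$ is at least of order $d/r$, and \eqref{eq:cnp} is no smaller than $d^2/n$. No other estimator can repair this. With synchronous data, each factor is seen $n$ times, however many assets load on it.

Assets do not trade at the same instants. This is usually treated as an obstacle, and the methods of \cite{HY,BHLS} are designed to remove the resulting bias. In the presence of noise, correlated assets can lower the asymptotic variance \cite{BHMR}, and Kalman filtering has been used to pool their trades \cite{SX}. The work closest to ours is by Kong, Liu and Wu \cite{KLW}. For a fixed loading space, they recover the matrix of latent increments from asynchronous data by nuclear norm minimization and derive a rate for that matrix. With synchronous data, factor structure is used in \cite{AX}, spectral norm bounds for RV are sharpened in \cite{Koike}, and the rank of $c_t$ is tested in \cite{JP,RW,Steck}. In functional data analysis, independent designs are known to outperform a common design for estimating a mean curve \cite{CY}. We know of no earlier result that improves the order $d^2/n$ for the full matrix $\Sigma$ in the presence of pervasive factors.

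In this paper, each asset trades at its own Poisson times of intensity $n$. We prove that, up to logarithmic factors,
\begin{equation}\label{eq:headline}
\inf_{\widehat\Sigma}\ \sup_{\rank(\Sigma)\leq r}\E\lVert\widehat\Sigma-\Sigma\rVert_2^2\ \asymp\ \frac{rd}{n}+\frac{rd^2}{n^2},\qquad 3\leq r\leq \min\{d,n\}.
\end{equation}
The supremum is over continuous It\^o martingales, and its only other restriction is that each spot variance is at most one. For $d\leq n$, this gives the rate $rd/n$ sought in \cite{CNP} with no condition on the spectral norm. For $d\geq n$ and bounded $r$, the root mean squared error per entry is nearly $1/n$.

The same paper points out that the rank of $c_t$ is often far below that of $\Sigma$. It asks when the former can replace the rank of the local QV in its error bound for the spot variance. In our sampling scheme the spot rank suffices, even for estimating $\Sigma$ itself. If $r$ Brownian motions drive the market and the loadings have the regularity of a diffusion, then \eqref{eq:headline} remains the minimax rate.

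The source of the gain is that a factor shared by all assets is sampled $nd$ times. The difficulty is that the loadings are unknown, random and time-varying, while only one price is seen at a time. We run a recursive predictor of all prices and show that its error bounds the error of an unbiased estimator of $\Sigma$. The predictor learns the loadings from returns whose noise is proportional to its own error. This yields a self-bounding inequality, from which the rates follow.

Section \ref{sec:theory} defines the estimator and states the upper and lower bounds. Section \ref{sec:local} treats the spot variance, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\subsection*{Notation}

We write $|x|$ for the Euclidean norm and $e_i$ for the unit vectors. For a matrix $A$, $\lVert A\rVert_2$ is the Frobenius norm, $\lVert A\rVert_\infty$ the spectral norm and $s_k(A)$ the $k$th largest singular value. The Loewner order is $\preceq$, and a dot denotes a time derivative. The map $\clip_a$ is the projection onto the Euclidean ball of radius $a$; it is $1$-Lipschitz. Throughout, $d\geq2$ and $n\geq16$ are integers, and
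\[
D=\min\{d,n\},\qquad \ell=\log(eD),\qquad \nu=d/D=\max\{1,d/n\}.
\]
The letter $C$ denotes a positive absolute constant that may change from line to line.

\section{Theoretical framework}\label{sec:theory}

On a filtered probability space $(\Omega,\F,(\F_t)_{t\in[0,1]},\PP)$, let
\begin{equation}\label{eq:model}
\dd Y_t=\sigma_t\dd W_t,\qquad Y_0=0,\qquad c_t=\sigma_t\sigma_t^\top,\qquad \Sigma=\int_0^1c_t\dd t .
\end{equation}
Here $W$ is a standard Brownian motion of any finite dimension. The process $\sigma$ is predictable and may depend on $W$ in any way. Drift is discussed in Section \ref{sec:upper}.

\medskip\noindent\textbf{Assumption (A):} $(c_t)_{ii}\leq1$ for all $i$ and $t$.

\medskip\noindent\textbf{Assumption (B):} $N_1,\dots,N_d$ are Poisson processes of intensity $n$, independent of each other and of $\F_1$. We observe $Y_i$ at the jump times of $N_i$ (its trades) and at time $1$.

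\medskip
Any known bound on the variances reduces to (A) by scaling. Known intensities $n_i\geq n$ reduce to (B) by thinning. For an integer $1\leq r\leq D$, $\tau\in[0,d]$ and $\beta\in(0,1/2]$, we consider two classes of models satisfying (A).
\begin{itemize}
\item $\mathcal C(r,\tau)$, \emph{near low rank of QV}: $\E\sum_{k>r}s_k(\Sigma)\leq\tau$.
\item $\mathcal S(r,\tau,\beta)$, \emph{near low spot rank}: $\sigma_t=(b_t,\bar b_t)$, where $b_t$ has $r$ columns and
\[
\E\lVert b_t-b_s\rVert_2^2\leq d\,|t-s|^{2\beta}\quad\text{for all }s,t,\qquad \E\int_0^1\lVert\bar b_t\rVert_2^2\dd t\leq\tau .
\]
\end{itemize}
Thus $\mathcal C(r,0)$ consists of all models with $\rank(\Sigma)\leq r$. Up to scaling, $\mathcal S(r,0,1/2)$ contains every market driven by $r$ Brownian motions in which the rows of $\sigma$ are continuous It\^o semimartingales with uniformly bounded coefficients. The rates are expressed through
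\[
\Psi_\beta(r,\tau)=\frac dn\Big(r+\tau+d\Big(\frac rn\Big)^{2\beta}\Big).
\]

\subsection{The estimator}\label{sec:estimator}

The estimator has one parameter, a window length $m\in\mathbb N$. Fix a sufficiently large absolute constant $\gamma\geq32$, specified in Lemma \ref{lem:tails}, and put
\[
q=\lfloor n/8\rfloor,\qquad\Delta=1/q,\qquad t_k=k\Delta,\qquad a=\gamma\sqrt{\ell d/n},\qquad B=\gamma m\Delta .
\]
Note that $8/n\leq\Delta\leq16/n$. For $k=0,\dots,q$, let $\phi_k(t)=\cos\big(\pi(t-t_k)/(2\Delta)\big)\one_{\{|t-t_k|\leq\Delta\}}$. Almost everywhere on $[0,1]$,
\begin{equation}\label{eq:phi}
\sum_k\phi_k^2=1,\qquad\sum_k\dot\phi_k^2\leq\frac{n^2}{16},\qquad\Big|\frac{\dd}{\dd t}\phi_k^2\Big|\leq\frac n4 .
\end{equation}
Moreover, $\int_0^1\phi_k^2\dd t\leq\Delta$, with equality for $0<k<q$. The first three steps below form a recursion in time. They use gain matrices $G_k$, starting from $G_0=G_1=I_d$.

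\medskip\noindent\emph{Step 1: Prediction.} Let $\Gamma_t=\big(\sum_k\phi_k^2(t)G_k^{-1}\big)^{-1}$. The left-continuous process $\widehat Y$ starts at zero and is constant between trades. If asset $i$ trades at time $t$, then
\begin{equation}\label{eq:update}
\widehat Y_{t+}=\widehat Y_t+\tfrac12\Gamma_te_i\,(Y_{i,t}-\widehat Y_{i,t}).
\end{equation}
This is a preconditioned version of the randomized Kaczmarz update \cite{SV}. Let $Y^\circ_t$ be the vector of the last prices observed strictly before $t$, with $Y_0^\circ=0$. Our predictor of $Y_t$ is
\[
\check Y_t=Y_t^\circ+\clip_a(\widehat Y_t-Y_t^\circ).
\]

\noindent\emph{Step 2: Bias correction.} In the manner of Horvitz and Thompson \cite{HT}, define $Z$ by $Z_0=0$ and
\[
\dd Z_{i,t}=\check Y_{i,t}\dd t+n^{-1}(Y_{i,t}-\check Y_{i,t})\dd N_{i,t}.
\]
This process is observable, and it differs from $\int_0^tY_s\dd s$ by a martingale.

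\medskip\noindent\emph{Step 3: Learning the gains.} Let $\I_k$ be the set of non-negative elements of $\{k-2,k-4,\dots,k-2m\}$. Let $\widetilde{\mathbf X}_k$ be the matrix with columns $\widetilde X_l=-\int_0^1\dot\phi_l\dd Z$, $l\in\I_k$. Let $\Pi_k$ be the diagonal $0$--$1$ matrix that selects the rows of $\widetilde{\mathbf X}_k$ with squared norm at most $B$. Set
\[
G_k=I_d+B^{-1}\Pi_k\widetilde{\mathbf X}_k\widetilde{\mathbf X}_k^\top\Pi_k .
\]
Then $G_k\succeq I_d$ and $(G_k)_{ii}\leq2$. The matrix $G_k$ is known at time $t_{k-1}$, which is when Step 1 first needs it.

\medskip\noindent\emph{Step 4: Estimation.} Let $J=\lceil\log_2D\rceil$. For $j=0,\dots,J$, put $\kappa_j=2^jn$, $a_j=2^{-j/2}a$ and $(S_jf)_t=\kappa_j\int_0^te^{-\kappa_j(t-s)}f_s\dd s$. We split the predictor into frequency bands:
\[
u_0=S_0\check Y,\qquad u_j=\tfrac12S_j\clip_{a_{j-1}}\big(\check Y-S_{j-1}\check Y\big),\quad j=1,\dots,J.
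\]
Let $P_{j,k}$ be the spectral projection of $G_k$ for the interval $[2^j,\infty)$. Define
\[
A_{j,t}=\sum_k\phi_k^2(t)P_{j,k},\qquad K_t(x)=\sum_{j=0}^JA_{j,t}\,x\,u_{j,t}^\top,\quad x\in\mathbb R^d .
\]
Note that $A_{0,t}=I_d$ and that the linear map $K_t$ is absolutely continuous in $t$. The estimator is
\begin{equation}\label{eq:estimator}
\widehat\Sigma_n^m=Y_1Y_1^\top-\widehat L-\widehat L^\top,\qquad\widehat L=K_1(Y_1)-\int_0^1\dot K_t(\dd Z_t).
\end{equation}

By It\^o's formula, $\Sigma=Y_1Y_1^\top-L-L^\top$ with $L=\int_0^1\dd Y_t\,Y_t^\top$. We replace $L$ by $\int_0^1K_t(\dd Y_t)$, integrate by parts, and substitute $\dd Z_t$ for $Y_t\dd t$. A direction in which $G_k$ exceeds $2^j$ is spread over at least $2^{j-1}$ assets. It can therefore be followed up to frequency $2^jn$, which explains the form of $K_t$.

\subsection{Upper bounds}\label{sec:upper}

The quality of the gains is measured by
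\[
\T=\E\int_0^1\tr(\Gamma_t^{-1}c_t)\dd t\ \leq\ d .
\]
Our first result shows that this single number controls the risk.

\begin{proposition}\label{prop:transfer}
Suppose that Assumptions (A) and (B) hold. For every $m$, we have $\E[\widehat\Sigma_n^m-\Sigma]=0$ and
\[
\E\lVert\widehat\Sigma_n^m-\Sigma\rVert_2^2\leq C\ell^3\,\frac dn\,(\T+\nu).
\]
\end{proposition}

It remains to show that Step 3 makes $\T$ much smaller than $d$. If the window covers the entire past, we obtain an oracle inequality.

\begin{theorem}\label{thm:oracle}
Suppose that Assumptions (A) and (B) hold, and take $m=q$. Then
\begin{equation}\label{eq:oracle}
\E\lVert\widehat\Sigma_n^m-\Sigma\rVert_2^2\leq C\ell^5\,\frac dn\Big(\nu+\E\sum_{k=1}^d\min\{s_k(\Sigma),\nu\}\Big).
\end{equation}
In particular, the risk on $\mathcal C(r,\tau)$ is at most $C\ell^5\Psi_{1/2}(r,\tau)$, simultaneously for all $r$ and $\tau$.
\end{theorem}

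An eigenvalue contributes at most $\nu$ to the sum in \eqref{eq:oracle}, even if it is of order $d$. The eigenspaces may be random and concentrated on a few assets, and new factors may appear at any time. With a short window, the gains also follow moving loadings.

\begin{theorem}\label{thm:spotrank}
Suppose that Assumption (B) holds, and take $m=\lceil256(r+\ell)\rceil$. For every model in $\mathcal S(r,\tau,\beta)$,
\[
\E\lVert\widehat\Sigma_n^m-\Sigma\rVert_2^2\leq C\ell^4\,\Psi_\beta(r,\tau).
\]
\end{theorem}

This estimator does not depend on $\tau$ or $\beta$, and the rank of $\Sigma$ plays no role. In both theorems, one can project the estimate onto the positive semidefinite cone without increasing the error.

The bounds extend to a drift with a bounded market price of risk. Suppose that $\dd Y_t=\sigma_t(\vartheta_t\dd t+\dd W_t)$ with $\int_0^1|\vartheta_t|^2\dd t\leq\bar\vartheta$, and that the conditions defining the class hold pathwise. Girsanov's theorem gives a measure $\mathbb Q$ under which \eqref{eq:model} and (B) hold, with $\E_{\mathbb Q}(\dd\PP/\dd\mathbb Q)^2\leq e^{\bar\vartheta}$. By the Cauchy--Schwarz inequality, $(\E\lVert\widehat\Sigma_n^m-\Sigma\rVert_2)^2$ is at most $e^{\bar\vartheta}$ times the stated bound for the class.

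\subsection{Minimax optimality}

None of the three terms of $\Psi_\beta$ can be removed, and the gain disappears under synchronous sampling.

\begin{theorem}\label{thm:lower}
Let $3\leq r\leq D$. Under Assumption (B),
\[
\inf_{\widehat\Sigma}\sup_{\mathcal C(r,\tau)}\E\lVert\widehat\Sigma-\Sigma\rVert_2^2\geq\frac{\Psi_{1/2}(r,\tau)}{C},\qquad
\inf_{\widehat\Sigma}\sup_{\mathcal S(r,\tau,\beta)}\E\lVert\widehat\Sigma-\Sigma\rVert_2^2\geq\frac{\Psi_\beta(r,\tau)}{C},
\]
where $\widehat\Sigma$ ranges over all estimators. If instead all assets are observed at the times $k/n$, both minimax risks are at least $d^2/(Cn)$.
\end{theorem}

Theorems \ref{thm:oracle} and \ref{thm:lower} give \eqref{eq:headline}. They also delimit the phenomenon. Up to logarithms, the risk is $d^2/n$ times the sum of $r/d$, $(r/n)^{2\beta}$ and $\tau/d$, the last being the variance per asset outside the $r$ factors. Hence the rate does not improve if idiosyncratic variance is of the same order as systematic variance.

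\section{Estimation of the local variance}\label{sec:local}

Replacing the closing price by the predictor gives a running version of \eqref{eq:estimator}:
\[
\widehat\Sigma(t)=\check Y_t\check Y_t^\top-\widehat L_t-\widehat L_t^\top,\qquad\widehat L_t=K_t(\check Y_t)-\int_0^t\dot K_s(\dd Z_s).
\]
For a bandwidth $h\leq1/2$, let $\hat c_t=(\widehat\Sigma(t+h)-\widehat\Sigma(t))/h$ if $t\leq1/2$, and $\hat c_t=(\widehat\Sigma(t)-\widehat\Sigma(t-h))/h$ otherwise.

\begin{theorem}\label{thm:local}
Suppose that Assumption (B) holds. Take $m$ as in Theorem \ref{thm:spotrank} and $h=(\Psi_\beta(r,0)/d^2)^{1/(2\beta+1)}$. For every model in $\mathcal S(r,0,\beta)$,
\[
\frac1{d^2}\,\E\int_0^1\lVert\hat c_t-c_t\rVert_2^2\dd t\leq C\ell^4\Big(\frac r{nd}+\frac{r^{2\beta}}{n^{2\beta+1}}\Big)^{\frac{2\beta}{2\beta+1}} .
\]
If $r\geq2$, the minimax risk for this loss over $\mathcal S(r,0,\beta)$ is at least
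\[
C^{-1}\big((nd)^{-2\beta/(2\beta+1)}+n^{-2\beta}\big).
\]
With synchronous observations at the times $k/n$, it is at least $C^{-1}n^{-2\beta/(2\beta+1)}$.
\end{theorem}

For fixed $r\geq2$ the bounds agree up to logarithms. We do not claim that the dependence on $r$ is optimal here. If $\beta=1/2$ and $d\geq n$, the root mean squared error per entry is nearly $n^{-1/2}$, in place of the classical $n^{-1/4}$. The spot variance is then estimated about as accurately as RV estimates the integrated one. Unlike the bounds in \cite[Section 3]{CNP}, ours involves only the spot rank. The estimator and the sampling scheme differ from theirs, and we place the H\"older condition on the loadings rather than on $c_t$.

\section{Conclusion}\label{sec:conclusion}

With pervasive factors, low rank does not improve the minimax rate for QV under synchronous sampling. Under independent Poisson sampling, it reduces the risk by the factor $r/\min\{n,d\}$, up to logarithms. This holds whether the constraint is placed on QV or, for diffusive loadings, on the spot variance. We have not optimized the constants or the powers of $\ell$, and we make no claim about performance in small samples. Microstructure noise, jumps and trading times that depend on prices remain to be studied.

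\appendix
\section{Appendix of proofs}

We use two filtrations. In $\F_t\vee\sigma(N_s:s\leq t)$, $W$ is a Brownian motion and the $N_i$ are Poisson processes. In $\F_1\vee\sigma(N_s:s\leq t)$, the $N_i$ are still Poisson processes. Put
\[
R=Y-\check Y,\quad Q=Y-Y^\circ,\quad X_k=\int_0^1\phi_k\dd Y,\quad H_{j,t}=(Y-S_jY)_t=\int_0^te^{-\kappa_j(t-s)}\dd Y_s .
\]
Let $p=8\ell$, and write $\lVert f\rVert_*^2=\E\int_0^1|f_t|^2\dd t$.

\begin{lemma}\label{lem:tails}
If $\gamma$ is a sufficiently large absolute constant, the following hold for all $t,j,k$.
\begin{enumerate}
\item[(i)] $\lVert H_{0,t}\rVert_{L^p}\leq a$ and $\lVert R_t\rVert_{L^p}\leq2a$.
\item[(ii)] Each of $\E[|Q_t|^2\one_{\{|Q_t|>a\}}]$, $\E[|X_k|^2\one_{\{|X_k|>a\}}]$ and $\E[|H_{j,t}|^2\one_{\{|H_{j,t}|>a_j\}}]$ is at most $C\nu/n$.
\item[(iii)] For every random variable $\eta$, $\E[|R_t|^2\eta^2]\leq C\lVert\eta\rVert_{L^p}^2(\E|R_t|^2+\nu/n)$.
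\end{enumerate}
\end{lemma}

\begin{proof}
We use the Burkholder--Davis--Gundy inequality in the dimension-free form of \cite[Lemma 2.2]{SS}:
\[
\Big\lVert\int_0^1\varphi\,\dd W\Big\rVert_{L^p}^2\leq Cp\,\Big\lVert\int_0^1\lVert\varphi_t\rVert_2^2\dd t\Big\rVert_{L^{p/2}},\qquad p\geq2 .
\]
By (A), the integral on the right is at most $d\Delta$ for $X_k$ and at most $d/\kappa_j$ for $H_{j,t}$. For $Q_t$, we first condition on the trading times. The integral is then at most the sum over assets of the time since the last observation. This sum is stochastically dominated by $n^{-1}$ times a Gamma$(d,1)$ variable, so its $L^{p/2}$ norm is at most $(d+p)/n\leq9d/n$. We can therefore fix $\gamma$ such that
\[
\lVert Q_t\rVert_{L^p}\leq a/e,\qquad\lVert X_k\rVert_{L^p}\leq a/e,\qquad\lVert H_{j,t}\rVert_{L^p}\leq a_j/e .
\]
Since $|R|\leq|Q|+a$, (i) follows. If $\lVert\eta\rVert_{L^p}\leq x/e$, then $\E[\eta^2\one_{\{|\eta|>x\}}]\leq x^2e^{-p}$. As $a^2D^{-2}\leq\gamma^2\nu/n$, this gives (ii).

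For (iii), split according to whether $|\eta|>e\lVert\eta\rVert_{L^p}$. That event has probability at most $e^{-p}\leq D^{-8}$. By H\"older's inequality with exponents $4,4,2$, it contributes at most $4a^2\lVert\eta\rVert_{L^p}^2D^{-4}$.
\end{proof}

\begin{lemma}\label{lem:tracking}
It holds that $n\lVert R\rVert_*^2\leq8\T+C\nu$.
\end{lemma}

\begin{proof}
Let $\widehat R=Y-\widehat Y$ and $V_t=\widehat R_{t+}^\top\Gamma_t^{-1}\widehat R_{t+}$. Matrix inversion is operator convex, so $\Gamma_t\preceq\sum_k\phi_k^2(t)G_k$ and $(\Gamma_t)_{ii}\leq2$. By \eqref{eq:update}, a trade of asset $i$ changes $V$ by
\[
-\widehat R_{i,t}^2+\tfrac14(\Gamma_t)_{ii}\widehat R_{i,t}^2\leq-\tfrac12\widehat R_{i,t}^2 .
\]
On $(t_k,t_{k+1})$, the derivative of $\Gamma_t^{-1}$ is $(\frac{\dd}{\dd t}\phi_{k+1}^2)(G_{k+1}^{-1}-G_k^{-1})\preceq\frac n4I_d$. By It\^o's formula, $V$ is a local martingale plus a drift that is at most
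\[
\tr(\Gamma_t^{-1}c_t)+\frac n4|\widehat R_t|^2-\frac n2|\widehat R_t|^2 .
\]
Since $V\geq0$ and $V_0=0$, localization and monotone convergence give $n\lVert\widehat R\rVert_*^2\leq4\T$. Finally, $R=Q-\clip_a(Q-\widehat R)$, so $|R|\leq|\widehat R|+|Q|\one_{\{|Q|>a\}}$. Lemma \ref{lem:tails}(ii) completes the proof.
\end{proof}

By the definition of $Z$,
\begin{equation}\label{eq:Z}
\dd Z_t=Y_t\dd t+\dd M_t,\qquad\dd M_{i,t}=n^{-1}R_{i,t}(\dd N_{i,t}-n\dd t).
\end{equation}
In both filtrations, the $M_i$ are orthogonal square-integrable martingales with $\dd\langle M_i\rangle_t=n^{-1}R_{i,t}^2\dd t$.

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
Integration by parts and \eqref{eq:Z} give $\widehat L=\int_0^1K_t(\dd Y_t)-\int_0^1\dot K_t(\dd M_t)$. With $U=Y-\sum_{j=0}^Ju_j$, It\^o's formula then yields $\widehat\Sigma_n^m-\Sigma=\M_1+\M_1^\top$, where
\begin{equation}\label{eq:error}
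\M_t=\int_0^t\dd Y_s\,U_s^\top+\sum_{j=1}^J\int_0^t(I_d-A_{j,s})\dd Y_s\,u_{j,s}^\top+\int_0^t\dot K_s(\dd M_s).
\end{equation}
We bound the expected bracket of each of the three terms.

\emph{First term.} The filters $S_j$ and $1-S_j$ have transfer functions $\kappa_j/(z+\kappa_j)$ and $z/(z+\kappa_j)$. Hence they are contractions for $\lVert\cdot\rVert_*$, and $S_j-S_{j-1}=\frac12S_j(1-S_{j-1})$. It follows that $Y=S_0Y+\frac12\sum_{j=1}^JS_jH_{j-1}+H_J$, and therefore
\[
U=H_J+S_0R+\frac12\sum_{j=1}^JS_j\Big[H_{j-1}-\clip_{a_{j-1}}\big(H_{j-1}-(1-S_{j-1})R\big)\Big].
\]
By Lemma \ref{lem:tails}(ii), each square bracket has norm at most $\lVert R\rVert_*+C\sqrt{\nu/n}$. Also $\lVert H_J\rVert_*^2\leq d/\kappa_J\leq\nu/n$. By Lemma \ref{lem:tracking}, the first term of \eqref{eq:error} has second moment at most
\[
d\,\lVert U\rVert_*^2\leq CJ^2d(\T+\nu)/n .
\]

\emph{Second term.} We have $I_d-P_{j,k}\preceq2^jG_k^{-1}$. Thus $(I_d-A_{j,t})^2\preceq I_d-A_{j,t}\preceq2^j\Gamma_t^{-1}$. As $|u_j|\leq a_j$, the $j$th integral has second moment at most $2^ja_j^2\T=a^2\T$. The sum has second moment at most $J^2a^2\T$.

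\emph{Third term.} Since $P_{j,k}\preceq2^{-j}G_k$, we have $|P_{j,k}e_i|^2=(P_{j,k})_{ii}\leq2^{1-j}$. By \eqref{eq:phi},
\[
|A_{j,t}e_i|\leq C2^{-j/2},\qquad|\dot A_{j,t}e_i|\leq Cn2^{-j/2}.
\]
For $j\geq1$, we also have $|\dot u_j|\leq\kappa_ja_{j-1}\leq C2^{j/2}na$. Consequently $\lVert\dot K_t(e_i)\rVert_2\leq|\dot u_{0,t}|+CJna$ for every $i$. Moreover, $\dot u_0=n(H_0-R+S_0R)$, so $\lVert\dot u_{0,t}\rVert_{L^p}\leq5na$ by Lemma \ref{lem:tails}(i). By Lemmas \ref{lem:tails}(iii) and \ref{lem:tracking}, the second moment of the third term is
\[
\frac1n\,\E\int_0^1\sum_iR_{i,t}^2\lVert\dot K_t(e_i)\rVert_2^2\dd t\leq CJ^2na^2\big(\lVert R\rVert_*^2+\nu/n\big)\leq CJ^2a^2(\T+\nu).
\]

Since $J\leq C\ell$ and $a^2=\gamma^2\ell d/n$, $\M$ is a square-integrable martingale with
\begin{equation}\label{eq:Mbound}
\E\lVert\M_1\rVert_2^2\leq C\ell^3d(\T+\nu)/n .
\end{equation}
Both claims follow.
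\end{proof}

We turn to the gains. Because $G_k$ is known at the left end of the support of $\phi_k$, the It\^o isometry gives
\begin{equation}\label{eq:T}
\T=\sum_{k=0}^q\E[X_k^\top G_k^{-1}X_k].
\end{equation}
Put $\xi_l=-\int_0^1\dot\phi_l\dd M$, $v_l=\E[|\xi_l|^2\mid\F_1]$ and $\V=\sum_{l=0}^q\E v_l$. For $l<q$, integration by parts gives $\widetilde X_l=X_l+\xi_l$. For such $l$, the variable $v_l$ is $\F_{t_{l+1}}$-measurable, since $\xi_l$ is a function of the trading times and of $Y$ up to time $t_{l+1}$. By \eqref{eq:phi} and Lemma \ref{lem:tracking},
\begin{equation}\label{eq:V}
\V\leq\frac n{16}\lVert R\rVert_*^2\leq\frac12\T+C\nu .
\end{equation}
The next lemma bounds $\T$ in terms of $\V$ and the cost of regressing each return on earlier ones.

\begin{lemma}\label{lem:regression}
For any $\F_1$-measurable coefficients $\alpha_{k,l}$, $l\in\I_k$, put
\[
\mathcal E_k=\Big|X_k-\sum_{l\in\I_k}\alpha_{k,l}X_l\Big|^2+\sum_{l\in\I_k}(B+v_l)\alpha_{k,l}^2 .
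\]
Then $\T\leq\sum_{k=0}^q\E\mathcal E_k+2de^{-m}+\V/8$.
\end{lemma}

\begin{proof}
For any matrix $A$, $x^\top(I_d+B^{-1}AA^\top)^{-1}x=\min_\alpha(|x-A\alpha|^2+B|\alpha|^2)$. Taking $A=\Pi_k\widetilde{\mathbf X}_k$, we obtain
\[
X_k^\top G_k^{-1}X_k\leq\Big|X_k-\sum_{l\in\I_k}\alpha_{k,l}\widetilde X_l\Big|^2+B\sum_{l\in\I_k}\alpha_{k,l}^2+|(I_d-\Pi_k)X_k|^2 .
\]
The $\phi_l$, $l\in\I_k$, have non-overlapping supports. Given $\F_1$, the $\xi_l$ are therefore centered and orthogonal. Hence the first two terms on the right have conditional expectation $\mathcal E_k$. The last term has expectation at most $\Delta\,\E\tr(I_d-\Pi_k)$, by (A) and because $\Pi_k$ is known at time $t_{k-1}$.

Row $i$ is discarded only if $\sum_{l\in\I_k}X_{l,i}^2>B/4$ or $\sum_{l\in\I_k}\xi_{l,i}^2>B/4$. The $X_{l,i}$ are successive increments of a continuous martingale, each with bracket at most $\Delta$. They are thus conditionally sub-Gaussian, and $\exp(X_{l,i}^2/(4\Delta))$ has expectation at most $\sqrt2$ given the preceding ones. So the first event has probability at most $2^{m/2}e^{-\gamma m/16}\leq e^{-m}$. Markov's inequality for the second event gives
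\[
\E\tr(I_d-\Pi_k)\leq de^{-m}+\frac4B\sum_{l\in\I_k}\E v_l .
\]
Each $l$ lies in at most $m$ of the sets $\I_k$. Summing over $k$, and using $(q+1)\Delta\leq2$ and $4m\Delta/B\leq1/8$, we obtain the claim from \eqref{eq:T}.
\end{proof}

The coefficients in Lemma \ref{lem:regression} may depend on the unobserved path. The two upper bounds come from two different choices. The first uses the log-determinant potential from stochastic regression and online learning \cite{LW,CCG}.

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Here $B=\gamma$, and $\I_k$ consists of all $l<k$ with the parity of $k$. Put $\lambda=\gamma+a^2$, so that $\max\{\nu,d\Delta\}\leq\lambda\leq C\ell\nu$. Call $k$ \emph{good} if $|X_k|^2\leq\lambda$ and $v_k\leq\lambda$. This is an $\F_1$-measurable condition.

If $k$ is not good, take $\alpha_{k,l}=0$. Then $\mathcal E_k=|X_k|^2\leq|X_k|^2\one_{\{|X_k|>a\}}+v_k$. By Lemma \ref{lem:tails}(ii), these indices contribute at most $C\nu+\V$ to $\sum_k\E\mathcal E_k$.

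If $k$ is good, use the ridge regression of $X_k$, with penalty $\lambda$, on the $X_l$ with good $l\in\I_k$. Since $B+v_l\leq2\lambda$ for these $l$,
\[
\mathcal E_k\leq2\lambda y_k,\qquad y_k=X_k^\top\Big(\lambda I_d+\sum_{l\in\I_k\text{ good}}X_lX_l^\top\Big)^{-1}X_k\leq1 .
\]
Fix a parity class $\mathcal P\subset\{0,\dots,q\}$. The inequality $y\leq2\log(1+y)$ on $[0,1]$ and the matrix determinant lemma give
\begin{equation}\label{eq:logdet1}
\sum_{k\in\mathcal P\text{ good}}\mathcal E_k\leq4\lambda\log\det\Big(I_d+\lambda^{-1}\sum_{k\in\mathcal P}X_kX_k^\top\Big).
\end{equation}

To pass from the returns to $\Sigma$, let
\[
\Sigma_k=\int_0^1\phi_k^2(t)c_t\dd t,\qquad\Lambda_k=\lambda I_d+\sum_{l\in\I_k}\Sigma_l,\qquad\Lambda_k'=\Lambda_k+\sum_{l\in\I_k}X_lX_l^\top .
\]
By concavity of $\log\det$, the relation $\Lambda_k'\succeq\Lambda_k$, and the It\^o isometry,
\begin{align*}
\E\log\frac{\det(\Lambda_k'+\Sigma_k+X_kX_k^\top)}{\det\Lambda_k'}
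&\leq\E\tr\big(\Lambda_k^{-1}(\Sigma_k+X_kX_k^\top)\big)=2\,\E\tr(\Lambda_k^{-1}\Sigma_k)\\
&\leq4\,\E\log\frac{\det(\Lambda_k+\Sigma_k)}{\det\Lambda_k}.
\end{align*}
The last step uses $\lVert\Sigma_k\rVert_\infty\leq d\Delta\leq\lambda$. Both sides telescope over $k\in\mathcal P$, and $\sum_{k\in\mathcal P}\Sigma_k\preceq\Sigma$. Hence the right-hand side of \eqref{eq:logdet1} has expectation at most $16\lambda\,\E\log\det(I_d+\Sigma/\lambda)$.

We have $de^{-q}\leq C\nu$. Adding the two parity classes and applying Lemma \ref{lem:regression} gives
\[
\T\leq32\lambda\,\E\log\det(I_d+\Sigma/\lambda)+C\nu+\tfrac98\V .
\]
By \eqref{eq:V}, $\frac98\V\leq\frac9{16}\T+C\nu$. As $\T$ is finite, the multiple of $\T$ can be absorbed on the left. For $0\leq s\leq d$, we have $s/\lambda\leq D$ and so
\[
\lambda\log(1+s/\lambda)\leq\min\{s,\lambda\ell\}\leq C\ell^2\min\{s,\nu\}.
\]
Therefore $\T\leq C\nu+C\ell^2\,\E\sum_k\min\{s_k(\Sigma),\nu\}$, and Proposition \ref{prop:transfer} gives \eqref{eq:oracle}. On $\mathcal C(r,\tau)$, the expectation is at most $r\nu+\tau\leq r+dr/n+\tau$.
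\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spotrank}]
For $k\leq2m$, take $\alpha_{k,l}=0$, so that $\E\mathcal E_k\leq d\Delta$. Now fix $k>2m$. Let $b_*$ be the value of $b$ at time $t_{k-2m-1}$, and let $W'$ consist of the first $r$ coordinates of $W$. For $l\in\I_k\cup\{k\}$, write
\[
X_l=\sqrt\Delta\,b_*g_l+\zeta_l,\qquad g_l=\Delta^{-1/2}\int_0^1\phi_l\dd W' .
\]
By the It\^o isometry, $\E|\zeta_l|^2\leq\Delta\delta+\tau_l$, where
\[
\delta=d\,\big((2m+2)\Delta\big)^{2\beta},\qquad\tau_l=\E\int_0^1\phi_l^2(t)\lVert\bar b_t\rVert_2^2\dd t,\qquad\sum_l\tau_l\leq\tau .
\]

The $r\times m$ matrix $g$ with columns $g_l$, $l\in\I_k$, has independent standard normal entries. Define
\[
\Omega_k=\Big\{gg^\top\succeq\frac m4I_r,\ \max_{l\in\I_k}|g_l|^2\leq\frac m{16}\Big\}.
\]
Each of the events $\{s_r(g)<\sqrt m-\sqrt r-x\}$ and $\{|g_l|>\sqrt r+x\}$ has probability at most $e^{-x^2/2}$, by \cite[Theorem II.13]{DS} and Gaussian concentration. Taking $x=\sqrt m/8$ gives $\PP(\Omega_k^c)\leq(m+1)e^{-m/128}\leq C/D$.

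Let $\alpha=(\alpha_{k,l})_{l\in\I_k}$ equal $g^\top(gg^\top)^{-1}g_k$ on $\Omega_k$, and zero otherwise. On $\Omega_k$, we have $g\alpha=g_k$, so the factor part cancels:
\[
X_k-\sum_{l\in\I_k}\alpha_{k,l}X_l=\zeta_k-\sum_{l\in\I_k}\alpha_{k,l}\zeta_l .
\]
The event $\Omega_k$ and the variables $g_l,\zeta_l,v_l$, $l\in\I_k$, are $\F_{t_{k-1}}$-measurable. The vector $g_k$ is independent of $\F_{t_{k-1}}$, with $\E[g_kg_k^\top]\preceq I_r$. Hence $\E[\alpha\alpha^\top\mid\F_{t_{k-1}}]\preceq\Theta$, where $\Theta=g^\top(gg^\top)^{-2}g\,\one_{\Omega_k}$ satisfies
\[
\lVert\Theta\rVert_\infty\leq\frac4m,\qquad\tr\Theta\leq\frac{4r}m,\qquad\Theta_{ll}\leq\frac1m .
\]
It follows that
\[
\E\mathcal E_k\leq d\Delta\,\PP(\Omega_k^c)+2\,\E|\zeta_k|^2+\frac8m\sum_{l\in\I_k}\E|\zeta_l|^2+4\gamma r\Delta+\frac1m\sum_{l\in\I_k}\E v_l .
\]
Sum over $k$, recalling that each $l$ lies in at most $m$ of the sets $\I_k$. Since $de^{-m}\leq\nu$, Lemma \ref{lem:regression} gives
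\[
\T\leq C(dm\Delta+\nu+\delta+\tau+r)+\tfrac98\V .
\]
The last term is absorbed by means of \eqref{eq:V}, as before. Since $m\Delta\leq C\ell r/n$, $r\leq n$ and $2\beta\leq1$, we conclude that
\begin{equation}\label{eq:Tspot}
\T+\nu\leq C\ell\big(r+\tau+d(r/n)^{2\beta}\big).
\end{equation}
Proposition \ref{prop:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We bound Bayes risks under priors on deterministic volatility paths. In every model, the first $d_0=\lfloor d/2\rfloor$ assets equal $W_1$. For $i'\leq d_0<i$, we then have $(c_t)_{ii'}=(\sigma_t)_{i1}$. Each asset $i>d_0$ thus contributes at least $d_0$ times the Bayes risk for $\int_0^1(\sigma_t)_{i1}\dd t$. Revealing additional information can only lower that risk.

We use one elementary fact. Suppose a function consists of adjacent tents of width $h$ and height $h^\beta/4$, each multiplied by a sign or a unit vector. Then its increments are at most $\frac12h^\beta\min\{1,|t-s|/h\}\leq|t-s|^\beta$.

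\medskip\emph{Construction I.} Arrange some of the assets $i>d_0$ in groups, and set the others to zero. All assets in group $\mathsf g$ equal
\[
\frac\varepsilon2\Big(\int_0^t\sum_k\theta_{\mathsf g,k}\psi_k(s)\dd W_{1,s}+W_t^{\mathsf g}\Big).
\]
Here $\varepsilon\leq1$, the $W^{\mathsf g}$ are further independent Brownian motions, and the $\theta_{\mathsf g,k}$ are independent uniform signs. The functions $\psi_k$ are bounded by $\bar\psi\leq1$ and supported on non-overlapping intervals of length $h$. Reveal $W_1$.

Given $W_1$, the signs and the observation times, the observed increments of a group are independent Gaussian variables. Changing $\theta_{\mathsf g,k}$ therefore produces a Kullback--Leibler divergence of
\[
2\,\E\sum_O\frac1{|O|}\Big(\int_O\psi_k\dd W_1\Big)^2\leq2\bar\psi^2(2+\omega h).
\]
The sum is over the intervals $O$ between consecutive observations of the group. Under (B), $\omega$ is $n$ times the size of the group, and under synchronous sampling $\omega=n$. If the right-hand side is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator of the sign then has mean squared error at least $1/2$.

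Take $h=1$ and the single function $\psi_1\equiv(4(n+2))^{-1/2}$. If $\omega=n$, each grouped asset has Bayes risk at least $\varepsilon^2/(Cn)$. The following three designs lie in both classes.
\begin{itemize}
\item With $\lfloor r/2\rfloor$ groups of size one and $\varepsilon=1$, the risk is at least $rd/(Cn)$.
\item With $d-d_0$ groups of size one and $\varepsilon^2=\tau/d$, it is at least $\tau d/(Cn)$. Here $c_t$ is a rank-one matrix plus a diagonal matrix of trace at most $\tau$.
\item Under synchronous sampling, one group of size $d-d_0$ with $\varepsilon=1$ gives $d^2/(Cn)$.
\end{itemize}

\emph{Construction II.} Let $W$ have dimension $r'\geq2$. Take $k_0$ consecutive blocks $(kh,(k+1)h]$ of length $h=r'/(8n)$, and a function $\psi\colon[0,h]\to[0,1]$. For $i>d_0$, let row $i$ of $\sigma_t$ equal $\psi(t-kh)\theta_{i,k}^\top$ on block $k$, and zero outside the blocks. The $\theta_{i,k}$ are independent and uniform on the unit sphere of $\mathbb R^{r'}$. Reveal $W$, and reveal $Y$ at the endpoints of all blocks.

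The trades of asset $i$ cut block $k$ into intervals $O$. Let $V\subset\mathbb R^{r'}$ be the span of the vectors $\int_O\psi(t-kh)\dd W_t$. The data depend on $\theta_{i,k}$ only through its projection on $V$, and the $\theta_{i,k}$ remain independent given the data. The space $V$ is independent of $\theta_{i,k}$ and has a rotation-invariant law. Moreover,
\[
\E\dim V\leq1+nh\leq5r'/8 .
\]
Let $P_{V^\perp}$ be the projection onto the orthogonal complement of $V$. Changing the sign of $P_{V^\perp}\theta_{i,k}$ affects neither the prior nor the data. The expected posterior variance of the first coordinate of $\theta_{i,k}$ is therefore
\[
\E(e_1^\top P_{V^\perp}\theta_{i,k})^2=\frac{\E|P_{V^\perp}e_1|^2}{r'}=\frac{r'-\E\dim V}{(r')^2}\geq\frac3{8r'} .
\]
Consequently, the Bayes risks for $\int_0^1(\sigma_t)_{i1}\dd t$ and, under integrated squared loss, for the function $(\sigma_t)_{i1}$ are at least
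\begin{equation}\label{eq:blocks}
\frac{3k_0}{8r'}\Big(\int_0^h\psi\,\dd t\Big)^2\qquad\text{and}\qquad\frac{3k_0}{8r'}\int_0^h\psi^2\dd t,
\end{equation}
respectively.

For $\mathcal C(r,\tau)$, take $r'=2$, $\psi\equiv1$ and $k_0=\lfloor(r-1)/2\rfloor$. Then $\rank(\Sigma)\leq2k_0+1\leq r$, and \eqref{eq:blocks} gives a risk of at least $d^2r/(Cn^2)$. For $\mathcal S(r,\tau,\beta)$, take $r'=r$, $k_0=\lfloor1/h\rfloor$, and let $\psi$ be the tent of height $h^\beta/4$. The risk is then at least $d^2h^{1+2\beta}/(Cr)$, which is of order $d^2(r/n)^{2\beta}/n$. Together with Construction I, this accounts for all three terms in each bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Since $n^{-2\beta-1}\leq\Psi_\beta(r,0)/d^2\leq2/n$, we have $1/n\leq h\leq1/2$. The calculation leading to \eqref{eq:error} gives
\[
\widehat\Sigma(t)-\int_0^tc_s\dd s=\M_t+\M_t^\top-\rho_t,\qquad\rho_t=F_t+F_t^\top-R_tR_t^\top,
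\]
where
\[
F_t=R_tY_t^\top-K_t(R_t)=R_t(H_0+S_0R)_t^\top-\sum_{j=1}^JA_{j,t}R_tu_{j,t}^\top .
\]
By Lemma \ref{lem:tails}(i) and $\sum_ja_j\leq Ca$, we have $\lVert\rho_t\rVert_2\leq|R_t|\eta_t$ with $\lVert\eta_t\rVert_{L^p}\leq Ca$. Lemmas \ref{lem:tails}(iii) and \ref{lem:tracking} then give
\[
\int_0^1\E\lVert\rho_t\rVert_2^2\dd t\leq C\ell d(\T+\nu)/n^2 .
\]
By orthogonality of martingale increments, $\int_0^{1-h}\E\lVert\M_{t+h}-\M_t\rVert_2^2\dd t\leq h\,\E\lVert\M_1\rVert_2^2$. For the bias, $c_t=b_tb_t^\top$ almost everywhere and $\lVert b_t\rVert_2^2\leq d$, so
\[
\E\lVert b_tb_t^\top-b_sb_s^\top\rVert_2^2\leq4d^2|t-s|^{2\beta}.
\]
Combining these bounds with \eqref{eq:Mbound}, \eqref{eq:Tspot} and $h\geq1/n$ yields
\[
\E\int_0^1\lVert\hat c_t-c_t\rVert_2^2\dd t\leq C\ell^4\Psi_\beta(r,0)/h+Cd^2h^{2\beta}.
\]
The choice of $h$ gives the upper bound.

For the lower bounds, use Construction I with one group of size $d-d_0$ and $\varepsilon=1$. Let the $\psi_k$ be tents of width $h=1/\lceil\omega^{1/(2\beta+1)}\rceil$ and height $h^\beta/4$ that cover $[0,1]$. These models lie in $\mathcal S(r,0,\beta)$, and $2\bar\psi^2(2+\omega h)\leq3/8$. The normalized risk is therefore at least $h^{2\beta}/C$. Under (B) we have $\omega\leq nd$, and under synchronous sampling $\omega=n$. This gives the terms $(nd)^{-2\beta/(2\beta+1)}$ and $n^{-2\beta/(2\beta+1)}$. The term $n^{-2\beta}$ follows from the second bound in \eqref{eq:blocks}, with $r'=2$, $h=1/(4n)$, $k_0=4n$ and the tent of height $h^\beta/4$.
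\end{proof}

\end{document}
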